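# Network Peer Effects without Sparsity: Identification of Dense Networks with Hubs in the Presence of Latent Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Griffith and Peng (2021) ask when an unobserved peer network and $R$ latent factors can be recovered from the covariance of outcomes. They require density below about $\frac1{4R}$ and maximum degree below half of the $N$ agents, and they count two agents as linked whenever both influence a third. We show that their conclusion fails for directed networks, and that for undirected networks far weaker conditions suffice. For generic parameters, the true structure is the only one that fits the covariance without using more links. This holds for every network of density up to $\frac12-O(R^2/N)$, and for every connected network of density up to $1-O(R^2/N)$. No condition on maximum degree or common influence is needed, and the precision matrix may have no zeros even after the factors are removed. The thresholds $\frac12$ and $1$ are sharp, and our finite-$N$ condition becomes false if its constant is made small.

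## 1 Introduction

Applications of the linear-in-means model (Manski, 1993) usually take the network as data. When links are not observed, they may be inferred from the response of outcomes to exogenous covariates (de Paula, Rasul and Souza, 2019). Without such covariates only the covariance of outcomes remains, and it reflects common shocks as well as peer effects.

Griffith and Peng (2021), henceforth GP, separate the two by matrix completion. The precision matrix is a network term minus a low-rank factor term, and each zero of the first reveals an entry of the second. Their Theorem 1 asserts identification under bounds on density and maximum degree, about $\frac14$ and $\frac5{12}N$ with one factor.

These bounds apply to an *augmented* graph, which also joins any two agents who influence a common third. One agent who is linked to everybody makes this graph complete, although the network may have only $N-1$ links. Matrix completion then has no entries to work with. In addition, the theorem needs correction, because the direction of a link is generally not identified (Section 2.3).

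We study undirected networks with unknown links, weights, error variances and loadings. Our main result has three features.

1. It has no maximum degree condition.
2. It restricts the network itself rather than the augmented graph.
3. For fixed $R$, it raises the admissible density from $\frac1{4R}$ to $\frac12-o(1)$, and to $1-o(1)$ for connected networks.

The proof uses the way the network term depends on the network. A misspecified loading for a hub can be offset only by changing links among the hub's neighbors and their non-neighbors. A missing link therefore carries information about agents other than its two endpoints. We show that enough missing links, wherever they lie, pin down all the loadings, unless nearly all of them run between two isolated groups.

The result has limits. It holds outside a null set of parameters, its constants require a few hundred agents, and it compares the truth with networks that have no more links. Section 4.1 also excludes denser rivals that satisfy GP's conditions.

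Several lines of work are close to ours.

- **No factors.** Bhattacharjee and Jensen-Butler (2013) show that spatial weights are only partially identified from a covariance matrix, and are identified under symmetry.
- **Sparse plus low-rank decomposition.** Stanghellini (1997) and Vicard (2000) treat one factor and known zeros. Chandrasekaran, Parrilo and Willsky (2012) treat unknown zeros under incoherence. Garamvölgyi et al. (2025) prove that, for $N$ at least a constant times $R^2$, a generic positive semidefinite matrix of rank $R$ is determined by any $(N+R+1)/2$ known entries per row. Any such approach needs zeros in every row of the network term, so none allows an agent who is linked to everybody.
- **Directed models with known graphs.** Leung, Drton and Hara (2016) obtain finitely many solutions for an acyclic graph and one factor when each component of the complement contains an odd cycle. Barber et al. (2022) give a criterion for several factors.

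Our notion of identification is closest to those of Drton, Hollering and Wu (2023) and Asiaee et al. (2026), who compare directed models by dimension or by number of edges.

Section 2 sets up the model. Section 3 contains the main result and its sharpness, Section 4 gives extensions, and Section 5 concludes. Proofs are in Appendix A.

## 2 Model Set-up

### 2.1 Base

The outcomes of the agents $V=\{1,\dots,N\}$ satisfy

$$y_t=\Gamma y_t+\eta f_t+u_t, \tag{1}$$

where $\eta$ is $N\times R$ and $1\le R<N$ is known.

**Assumption 1.**

[1] $\Gamma$ has zero diagonal and spectral radius less than one.

[2] $\mathbb E[f_tf_t']=I_R$ and $\mathbb E[f_tu_t']=0$.

[3] $U=\mathbb E[u_tu_t']$ is diagonal and positive definite.

We call $(\Gamma,U,\eta)$ a *structure*. Loadings matter only through $\eta\eta'$, so we identify this product rather than fix a rotation.

### 2.2 What is Observed

**Assumption 2.** The covariance matrix $\Sigma=\mathbb E[y_ty_t']$ is observed.

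Write $A=I-\Gamma$ and $D=U^{-1}=\operatorname{diag}(d_1,\dots,d_N)$. Then $A\Sigma A'=U+\eta\eta'$. As in GP, the Woodbury formula gives

$$\Sigma^{-1}=S-ZZ',\qquad S=A'DA,\qquad Z=A'D\eta\,(I_R+\eta'D\eta)^{-1/2}. \tag{2}$$

For fixed $(\Gamma,U)$, the map $\eta\mapsto Z$ is a diffeomorphism onto an open set. Indeed, up to invertible linear maps it is $\xi\mapsto\xi(I+\xi'\xi)^{-1/2}$, with inverse $\zeta\mapsto\zeta(I-\zeta'\zeta)^{-1/2}$. Null sets in $\eta$ therefore correspond to null sets in $Z$.

### 2.3 Directed Links: A Simple Example

Suppose the only nonzero entry of $\Gamma$ is $\Gamma_{21}=g$. Put $v=U_{22}+g^2U_{11}$. Consider the network whose only nonzero entry is $\tilde\Gamma_{12}=gU_{11}/v$, with

$$\tilde U_{11}=U_{11}U_{22}/v,\qquad \tilde U_{22}=v,\qquad \tilde\eta=(I-\tilde\Gamma)(I-\Gamma)^{-1}\eta,$$

and all other variances unchanged.

In both structures, the idiosyncratic parts of the first two outcomes have variances $U_{11}$ and $v$ and covariance $gU_{11}$. The factor parts also agree, so the structures generate the same $\Sigma$. Both meet the conditions of GP's Theorem 1 when $R=1$ and $N\ge6$. That theorem therefore fails, even for generic values of $g$, $U$ and $\eta$.

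The difficulty lies in GP's Lemma 1, whose proof treats $A'U^{-1/2}$ as the symmetric square root of $S$. Some restriction on direction is needed, and we use the simplest. Section 4.2 covers the restriction implicit in GP's proof.

**Assumption 3.** The network is undirected: $\Gamma=\Gamma'$.

## 3 Identification

### 3.1 Definitions

#### 3.1.1 Networks

Let $G$ be a simple graph on $V$ with $L$ links. Its *density* is $L/\binom N2$. A structure is *on* $G$ if $\Gamma$ is symmetric and vanishes outside the links of $G$.

Two distinct agents are *strangers* if they are not linked. For $W\subseteq V$, let $G[W]$ be the induced graph and $h(W)$ the number of pairs of strangers in $W$. Thus $h(V)=\binom N2-L$. Let $n_1\ge n_2$ be the sizes of the two largest components of $G$, with $n_2=0$ if $G$ is connected.

#### 3.1.2 Identification

Without a cap on the number of links, the parameters outnumber the moments. Among structures with at most $L$ links, those with exactly $L$ form the part of full dimension. This motivates the following definition.

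**Definition 1.** The model is *generically identified on* $G$ if the following holds for Lebesgue-almost every structure $(\Gamma,U,\eta)$ on $G$. Every undirected structure $(\tilde\Gamma,\tilde U,\tilde\eta)$ that has at most $L$ links and generates the same $\Sigma$ satisfies

$$(\tilde\Gamma,\tilde U,\tilde\eta\tilde\eta')=(\Gamma,U,\eta\eta').$$

The rival may place its links anywhere and need not be generic. Neither $G$ nor $L$ has to be known, since the truth uniquely minimizes the number of links subject to fitting $\Sigma$.

### 3.2 Matrix Decomposition Lemmas

The first lemma replaces GP's Lemma 1. It is a version of the result of Bhattacharjee and Jensen-Butler (2013), and we include a short proof for completeness.

**Lemma 1.** Given Assumptions 1–3, $S$ determines $\Gamma$, $U$ and $\eta\eta'$.

*Proof.* See Appendix. □

It remains to separate $S$ from $ZZ'$. For an $N\times r$ matrix $Z$, define

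$$\mathcal T(Z)=\{Zx'+xZ':x\in\mathbb R^{N\times r}\}.$$

When $Z$ has full column rank, $Zx'+xZ'=0$ if and only if $x=ZC$ with $C$ skew-symmetric. Hence $\dim\mathcal T(Z)=N\rho-\binom\rho2$, where $\rho=\operatorname{rank}Z$.

Linearizing (2) with $\Sigma$ held fixed gives

$$XDA+ADX+A\dot DA=Zx'+xZ'. \tag{3}$$

The unknowns are a symmetric $X$ that vanishes outside the links of $G$, a diagonal $\dot D$, and $x\in\mathbb R^{N\times r}$.

**Definition 2.** $G$ satisfies the *rank condition with $r$ factors* if, for some $(\Gamma,U)$ on $G$ and some $N\times r$ matrix $Z$ of rank $r$, every solution of (3) has $X=\dot D=0$.

Equivalently, the linear system (3) attains its largest possible rank, $L+N+Nr-\binom r2$. Its coefficients are polynomials over $\mathbb Q$ in the free entries of $(\Gamma,D,Z)$. So if the condition holds at one point, it holds wherever those entries are algebraically independent.

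**Lemma 2.** If $G$ satisfies the rank condition with $R+1$ factors, then the model with $R$ factors is generically identified on $G$.

*Proof.* See Appendix. □

The proof adapts two known ideas. One is to compare tangent spaces at equivalent parameters, as in Connelly (2005). The other is to obtain uniqueness from a rank condition with one extra term, as in Casarotti and Mella (2023).

### 3.3 Constructive Results

We may check the rank condition at any convenient point. Split the agents into *blocks*, and set the weights of all links between blocks to zero. Write $z_i'$ and $x_i'$ for the rows of $Z$ and $x$, and use subscripts for submatrices. If $a$ is a singleton block and $P$ is a union of other blocks, then (3) gives

$$(d_aI+M_P)X_{Pa}=Z_Px_a+x_Pz_a,\qquad M_P=A_{PP}D_{PP}. \tag{4}$$

The vector $X_{Pa}$ vanishes at the strangers of $a$. For two singletons who are strangers, (4) reduces to

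$$z_a'x_b+z_b'x_a=0. \tag{5}$$

Equation (5) is the linearized completion problem of Singer and Cucuringu (2010). The additional information comes from larger blocks, where one zero of $X_{Pa}$ restricts all rows of $x_P$.

**Lemma 3.** Let $G[P]$ be connected, let $n=|P|$, and let $0\le q<n$. Let $Q_1,\dots,Q_t\subseteq P$ have size $q+1$, where $t\ge rn$. The following holds for almost every choice of $A_{PP}$, $D_{PP}$, $Y\in\mathbb R^{n\times q}$ and $(d_a,z_a)\in\mathbb R\times\mathbb R^r$, $a=1,\dots,t$.

If $x\in\mathbb R^{n\times r}$ and, for every $a$,

$$xz_a=Y\xi_a+(d_aI+M_P)w_a$$

for some $\xi_a$ and some $w_a$ vanishing on $Q_a$, then $\operatorname{col}x\subseteq\operatorname{col}Y$.

*Proof.* See Appendix. □

With $q=0$ the conclusion is $x=0$. Thus one member of a connected block who has many strangers can pin down the loadings of the whole block, hubs included. With $q=r$ the lemma provides a place to start before any loading has been pinned down.

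**Definition 3.** Disjoint sets $J,W\subseteq V$ form an *anchor* for $r$ factors if one of the following holds:

(a) $G[J]$ is connected, every agent in $W$ has at least $r+1$ strangers in $J$, and $|W|\ge2r|J|$.

(b) $G[J]$ has at least $2r+1$ components, and every agent in $W$ has at least $r$ strangers in $J$.

(c) $|J|=r$, and every agent in $W$ is a stranger to all of $J$.

**Lemma 4.** If $G$ has an anchor with $h(W)\ge7rN$, then $G$ satisfies the rank condition with $r$ factors.

*Proof.* See Appendix. □

Lemma 4 assumes nothing about the links of agents outside $J\cup W$. This is why no degree condition is needed.

### 3.4 Conditions for an Anchor

**Lemma 5.** Let $r=R+1$. Under either condition of Theorem 1 below, $G$ has an anchor for $r$ factors with $h(W)\ge7rN$.

*Proof.* See Appendix. □

This lemma plays the role that Turán's theorem plays in GP. It relies on random sampling, since a dense network may contain no three mutual strangers.

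### 3.5 Main Result

**Theorem 1.** Given Assumptions 1–3, the model is generically identified on $G$ if *either* of the following holds:

[1] $\displaystyle L+n_1n_2\le\binom N2-60(R+1)^2N$.

[2] $\displaystyle 2L<\frac{N(N/R-2)}4$ and $N\ge100(R+1)$.

In particular, let $\varepsilon=121(R+1)^2/(N-1)$. The model is generically identified on every graph of density at most $\frac12-\varepsilon$, and on every connected graph of density at most $1-\varepsilon$.

*Proof.* Lemmas 5 and 4 give the rank condition with $R+1$ factors, and Lemma 2 gives identification. The last two statements follow from [1], because $n_1n_2\le N^2/4$ in general and $n_1n_2=0$ for connected graphs. □

### 3.6 Discussion of Identification

Condition [1] counts missing links, leaving out those between the two largest components. Condition [2] is GP's density bound, applied to direct links only and without their degree bound. It is useful when $N$ is moderate or $R$ grows in proportion to $N$.

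The next result shows that each term of [1] is needed.

**Proposition 1.** In each case below, almost every structure on $G$ generates the same $\Sigma$ as a continuum of structures on $G$ with distinct $(\Gamma,U,\eta\eta')$.

[1] $h(V)<NR-\binom R2$.

[2] $G$ is the disjoint union of two complete graphs.

[3] $G$ consists of two complete graphs of equal size joined by one link, and $2(R+1)\le N<(R+1)(R+4)/2$.

*Proof.* See Appendix. □

Part [1] is the order condition. It shows that, for fixed $R$, a number of missing links proportional to $N$ is necessary. Part [2] explains the term $n_1n_2$ and shows that the threshold $\frac12$ is sharp.

Part [3] shows that the square in $(R+1)^2$ cannot be removed uniformly in $N$ and $R$. For $R\ge3$, let $N$ be the smallest even integer that is at least $(R+1)^2/2$. The graph in [3] is connected and has $h(V)=N^2/4-1\ge(R+1)^2N/9$. Theorem 1 is therefore false with $\frac19$ in place of $60$.

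## 4 Extensions and Special Cases

### 4.1 The Original Conditions

GP compare the truth with every structure that meets their conditions, including those with more links. The next result, which uses only completion arguments, covers these rivals. The augmented graph of $\Gamma$ joins $i\neq j$ if $\Gamma_{ij}\neq0$, $\Gamma_{ji}\ne0$, or $\Gamma_{ki}\Gamma_{kj}\neq0$ for some $k$.

**Proposition 2.** Let $N\ge100(R+1)$, and fix any $(\Gamma,U)$ satisfying Assumption 1, directed or not. For almost every $\eta$ the following holds. If a structure generates the same $\Sigma$, and its augmented graph has fewer than $N(N/R-2)/8$ links and maximum degree at most $N/2$, then $\tilde S=S$. If both networks are undirected, then $(\tilde\Gamma,\tilde U,\tilde\eta\tilde\eta')=(\Gamma,U,\eta\eta')$.

*Proof.* See Appendix. □

The bound on links is GP's, counted over unordered pairs, and their degree bound is below $N/2$. So for $N\ge100(R+1)$, our results contain the generic, undirected version of their theorem.

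### 4.2 Other Forms of Reciprocity

**Proposition 3.** Theorem 1 remains true if Assumption 3 is replaced, for the truth and its rivals, by either of the following:

[1] $\Omega\Gamma$ is symmetric for a known positive diagonal matrix $\Omega$.

[2] $U^{-1/2}\Gamma$ is symmetric. Here "almost every" refers to $\eta$ and the free entries of $U^{-1/2}A$.

*Proof.* See Appendix. □

Case [2] is the class in which GP's square-root argument is valid.

## 5 Discussion

An undirected peer network can be separated from latent factors without being sparse. For fixed $R$ and connected networks, a number of missing links proportional to $N$ is both necessary and sufficient, wherever they lie.

Three questions remain open here. First, when $N$ is much larger than $R^2$, we do not know whether a multiple of $RN$ missing links suffices. Second, special parameter values, such as exactly equal error variances or equal link weights, may fall in the exceptional set of Theorem 1. Third, the theorem identifies the solution of an $L_0$ problem, and it does not show that a convex relaxation finds that solution.

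## A Proofs

### Lemma 1

*Proof.* The matrix $A$ is positive definite with unit diagonal. Let $Y$ be any matrix with these two properties. Since $\operatorname{tr}(DY)=\operatorname{tr}(DA)$,

$$\operatorname{tr}(SY^{-1})-\operatorname{tr}(SA^{-1})=\operatorname{tr}\big[D(AY^{-1}A-2A+Y)\big]=\operatorname{tr}\big[D(A-Y)Y^{-1}(A-Y)\big].$$

This is positive unless $Y=A$. So $A$ is the unique minimizer of $\operatorname{tr}(SY^{-1})$ over such $Y$, and is determined by $S$. (The same convex program appears in Denisov et al., 2022.) Then $D=A^{-1}SA^{-1}$ and $\eta\eta'=A\Sigma A-U$. □

### Lemma 2

*Proof.* Outside a null set, the free entries of $(\Gamma,D,Z)$ are algebraically independent over $\mathbb Q$. Fix such a structure. Take a rival on a graph $\tilde G$ with at most $L$ links, so that

$$S-ZZ'=\tilde S-\tilde Z\tilde Z'. \tag{A.1}$$

Let $\mathcal V$ be the space of left-hand sides of (3), and let $\tilde{\mathcal V}$ be the corresponding space for the rival.

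Choose $z\in\mathbb R^N$ so that its entries, together with the true parameters, are algebraically independent. The rank condition gives

$$\dim\mathcal V=L+N,\qquad \mathcal V\cap\mathcal T([Z,z])=\{0\}. \tag{A.2}$$

*Step 1: The tangent spaces agree.*

Let $\mathbb F\subset\mathbb R$ be the field generated by the entries of $\Gamma,D,Z,\tilde\Gamma,\tilde D,\tilde Z$. Each partial derivative with respect to a true parameter is a derivation of $\mathbb Q(\Gamma,D,Z)$. In characteristic zero, derivations extend to finitely generated field extensions (Lang, 2002, Section VIII.5). Extend each of them to $\mathbb F$.

A derivation $\partial$ annihilates $0$ and $1$. Hence $\partial\tilde A$ vanishes outside the links of $\tilde G$, and $\partial\tilde S\in\tilde{\mathcal V}$. Also $\partial(\tilde Z\tilde Z')\in\mathcal T(\tilde Z)$. Applying all these derivations to (A.1) yields

$$\mathcal V+\mathcal T(Z)\subseteq\tilde{\mathcal V}+\mathcal T(\tilde Z).$$

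By (A.2), the left side has dimension $L+N+NR-\binom R2$. The right side has at most this dimension. So the two sides are equal, $\tilde Z$ has rank $R$, and $\tilde{\mathcal V}\cap\mathcal T(\tilde Z)=\{0\}$.

*Step 2: $\operatorname{col}\tilde Z=\operatorname{col}Z$.*

Let $y$ be a column of $\tilde Z$. By Step 1, $yz'+zy'=V_0+T_0$ with $V_0\in\mathcal V$ and $T_0\in\mathcal T(Z)$. Then $V_0\in\mathcal T([Z,z])$, so $V_0=0$ by (A.2).

Let $\bar y$ and $\bar z$ be the projections of $y$ and $z$ on $(\operatorname{col}Z)^\perp$. Projecting the rows and columns of $yz'+zy'=T_0$ gives $\bar y\bar z'+\bar z\bar y'=0$. Since $\bar z\ne0$, we get $\bar y=0$. As $\tilde Z$ has rank $R$, the column spaces agree, and $\mathcal T(\tilde Z)=\mathcal T(Z)$.

*Step 3: $\tilde S=S$.*

Put $\Xi=\tilde S-S=\tilde Z\tilde Z'-ZZ'$, and let $\partial$ extend $\partial/\partial Z_{is}$. Since $\partial S=0$, we have $\partial\Xi\in\tilde{\mathcal V}\cap\mathcal T(\tilde Z)=\{0\}$.

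By Step 2, any column of $\Xi$ equals $Zc$ for some $c\in\mathbb F^R$. Applying $\partial$ gives $c_se_i+Z\,\partial c=0$. So $c_se_i\in\operatorname{col}Z$ for all $i$ and $s$. Since $R<N$, this forces $c=0$. Thus $\Xi=0$, and Lemma 1 completes the proof. □

### Lemma 3

*Proof.* Write $M=M_P$.

*Step 1: Almost surely, no eigenvector of $M$ has a zero entry.*

This is close to a result of Monfared and Shader (2016). By the test of Hautus (1969), no eigenvector vanishes at $k$ if and only if the rows $e_k'M^s$, $0\le s<n$, are independent. That is the nonvanishing of a polynomial in the parameters, so one example suffices.

Give weight $\epsilon$ to the links of a spanning tree, weight zero to the other links, and distinct positive values to the $d_i$. Then $M=D_{PP}-\epsilon T$, where $T_{ij}\ne0$ exactly on the tree. For small $\epsilon$ the eigenvalues are simple. The eigenvector $v$ whose eigenvalue $\lambda$ tends to $d_l$ can be normalized by $v_l=1$, and it satisfies

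$$v_k=\frac{\epsilon}{d_k-\lambda}\sum_jT_{kj}v_j\qquad(k\ne l).$$

Let $k=k_0,\dots,k_s=l$ be the path in the tree. Iterating the equation gives

$$v_k=\epsilon^s\Big(\prod_{i<s}\frac{T_{k_ik_{i+1}}}{d_{k_i}-d_l}+o(1)\Big),$$

which is nonzero for small $\epsilon\neq0$.

*Step 2: Almost surely, a matrix pencil has full column rank everywhere.*

Fix $Q$ of size $q+1$. Let $\Pi$ have columns $e_i$ for $i\in P\setminus Q$, and define the $n\times(n-1)$ matrix

$$F(d)=[(dI+M)\Pi,\ Y].$$

By Step 1, $(dI+M)\Pi$ has full column rank for every $d\in\mathbb C$. We claim that, for almost every $Y$, so does $F(d)$. There is nothing to prove if $q=0$.

If $q\ge1$, the quotient of $\mathbb C^n$ by the columns of $(dI+M)\Pi$ has dimension $q+1$. So $F(d)$ loses rank exactly when the $(q+1)\times q$ image of $Y$ in this quotient does. For each $d$, this is a condition of codimension two on $Y$. The union over $d\in\mathbb C$ lies in a proper algebraic set, which proves the claim. We may also assume that the rows of $Y$ indexed by $Q$ have rank $q$.

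*Step 3: If $v\notin\operatorname{col}Y$, then $v\in\operatorname{col}F(d)$ for only finitely many $d$.*

Otherwise the polynomial $\det[F(d),v]$ vanishes identically, and

$$v=(dI+M)\Pi\,w(d)+Y\xi(d)$$

for unique rational functions $w$ and $\xi$. By Step 2 they have no poles in $\mathbb C$, so they are polynomials.

Suppose $w\ne0$ has degree $s$. Comparing coefficients of $d^{s+1}$ gives $\Pi w_s+Y\xi_{s+1}=0$. The rows indexed by $Q$ give $\xi_{s+1}=0$, and then $w_s=0$, a contradiction. Hence $w=0$ and $v\in\operatorname{col}Y$, contrary to assumption.

*Step 4: Each condition removes a dimension.*

Fix $M$ and $Y$ for which Step 3 holds for every $Q_a$. Let $\mathcal X_a$ be the linear space of matrices $x$ satisfying the first $a$ conditions. It contains $\mathcal X_*=\{x:\operatorname{col}x\subseteq\operatorname{col}Y\}$.

Suppose $x\in\mathcal X_{a-1}\setminus\mathcal X_*$. For almost every $z_a$ we have $xz_a\notin\operatorname{col}Y$. By Step 3, $x\notin\mathcal X_a$ for almost every $d_a$. So, almost surely, the dimension falls at each step until $\mathcal X_*$ is reached. Since $\dim\mathcal X_0=rn\le t$, we conclude that $\mathcal X_t=\mathcal X_*$. □

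### Lemma 4

*Proof.*

*Step 1: Choose the blocks.*

Every graph has a cut containing at least half of its edges. So we can split $W=W_1\cup W_2$, with $|W_1|\ge|W_2|$, so that at least $\frac72rN$ pairs of strangers lie across the split.

For $k\in W_2$, let $t_k$ be the number of its strangers in $W_1$, and define its *capacity* as $c_k=\lfloor t_k/r\rfloor$. Then

$$c_k\le N/r,\qquad \sum_{k\in W_2}c_k\ge\tfrac72N-|W_2|\ge3N.$$

So at least $3r$ agents have positive capacity. Let $W_0$ consist of $r$ of them, and call the others *hosts*. The hosts have total capacity at least $2N$.

An agent outside $J\cup W_0\cup W_1$ is a *guest* if it is not a host and has fewer than $r$ strangers among the hosts. Each guest is linked to hosts of total capacity at least $2N-(r-1)N/r>N$. There are only $N$ agents. We can therefore assign the guests one at a time to linked hosts so that each star $P_k$, consisting of host $k$ and its guests, has $|P_k|\le c_k$.

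The blocks are the stars, the set $J$ if the anchor is of type (a), and singletons for all other agents. Set the weights between blocks to zero. Choose the remaining weights small, the $d_i$ positive, and all parameters, including $Z$, outside the finitely many null sets that arise below. In particular, any $r$ rows of $Z$ are independent and every $d_aI+M_P$ is invertible. Let $(X,\dot D,x)$ solve (3).

*Step 2: $x_J=Z_JC$ for some $r\times r$ matrix $C$.*

For type (a), we have $|W_1|\ge r|J|$. Apply Lemma 3 to the equations (4) with $P=J$, $Y=Z_J$ and $a\in W_1$, taking $Q_a$ to be $r+1$ strangers of $a$ in $J$.

For type (c), $Z_J$ is invertible.

For type (b), let $J_1$ contain one agent from each of $2r+1$ components of $G[J]$. By (5), $\Lambda=Z_{J_1}x_{J_1}'+x_{J_1}Z_{J_1}'$ is diagonal. Given $i\in J_1$, split the other members of $J_1$ into two sets of size $r$. This gives $\phi,\psi\in\ker Z_{J_1}'$ with $\phi_i=\psi_i=1$ whose supports meet only at $i$. Then $\Lambda_{ii}=\phi'\Lambda\psi=0$.

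So $\Lambda=0$, and $x_{J_1}=Z_{J_1}C$ with $C$ skew-symmetric. Every other $j\in J$ has at least $2r$ strangers $i\in J_1$. For each of them, (5) reads $z_i'(x_j+Cz_j)=0$. Hence $x_j=-Cz_j=C'z_j$, as required.

*Step 3: We may assume that $x=0$ on $J\cup W_0\cup W_1$.*

For $a\in W_0\cup W_1$, equation (4) and Step 2 give

$$X_{Ja}=(d_aI+M_J)^{-1}Z_J\,(x_a+Cz_a).$$

At least $r$ entries of $X_{Ja}$ vanish. For almost every $Z_J$, any $r$ rows of $(d_aI+M_J)^{-1}Z_J$ are independent. Thus $x_a=-Cz_a$.

For strangers $a\in W_0$ and $b\in W_1$, equation (5) now reads $z_b'(C+C')z_a=0$. Each $a\in W_0$ has at least $r$ such strangers, so $(C+C')z_a=0$. Since $|W_0|=r$, the matrix $C$ is skew-symmetric. Replacing $x$ by $x-ZC$ leaves (3) unchanged and proves the claim.

*Step 4: $x=0$ on every star.*

Host $k$ has $t_k\ge r|P_k|$ strangers $a\in W_1$. For each of them, (4) reads

$$x_{P_k}z_a=(d_aI+M_{P_k})X_{P_ka},\qquad X_{ka}=0.$$

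Lemma 3, with $q=0$ and $Q_a=\{k\}$, gives $x_{P_k}=0$.

*Step 5: Conclusion.*

Any remaining agent $a$ is a singleton and a stranger to at least $r$ hosts $k$. For each of them, (4) and Step 4 give

$$e_k'(d_aI+M_{P_k})^{-1}Z_{P_k}\,x_a=0.$$

The coefficient vectors are nontrivial combinations of disjoint sets of rows of $Z$. They span $\mathbb R^r$ for almost every $Z$, so $x_a=0$.

Thus $x=0$, and $XDA+ADX+A\dot DA=0$. This linear map of $(X,\dot D)$ is injective at $A=I$, where its entries are $(d_i+d_j)X_{ij}$ and $\dot D_{ii}$. It is therefore injective for almost every choice of the parameters in Step 1. Hence $X=\dot D=0$. □

### Lemma 5

*Proof under condition [1].* We have $r\ge2$ and $h(V)-n_1n_2\ge60r^2N$. In particular, $N>120r^2$. Distances are measured in $G$ and are infinite between components. Let $V_1$ and $V_2$ be the two largest components.

*Case 1: Some $2r+1$ agents are pairwise at distance at least three.*

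Let $J$ consist of these agents, and let $W=V\setminus J$. No agent is linked to two members of $J$, so this is an anchor of type (b). Moreover, $h(W)\ge60r^2N-(2r+1)N\ge7rN$.

*Case 2: $n_2\ge r$.*

A pair of strangers that does not run between $V_1$ and $V_2$ avoids at least one of these sets. So $h(V\setminus V_i)\ge30r^2N$ for some $i\in\{1,2\}$. Any $r$ agents of $V_i$, together with $W=V\setminus V_i$, form an anchor of type (c).

*Case 3: Neither of the above holds.*

There are then at most $2r$ components, and all but $V_1$ have fewer than $r$ agents. Hence $h(V_1)\ge58r^2N$.

*Step 1: Find a small connected set close to everybody.*

Start with one agent of $V_1$. While some agent is at distance exactly three from the current set, add it together with the two interior agents of a shortest path. The first agent and the added endpoints are pairwise at distance at least three, so there are at most $2r$ of them. We obtain a connected set $J_0$ with $|J_0|\le6r$ such that all of $V_1$ is within distance two of $J_0$.

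*Step 2: Sample from a core.*

Starting from $V_1$, repeatedly delete any agent with fewer than $24r^2$ strangers among those remaining. The surviving set $K$ has $h(K)\ge34r^2N$. Thus $|K|^2>68r^2N>8160r^4$, and $|K|>90r^2$.

Form $B\subseteq K$ by including each agent independently with probability $p=1/(6r)$. Let $W^*$ be the set of agents in $K\setminus B$ with at least $r+1$ strangers in $B$. If $\nu$ is the number of strangers in $B$ of a given agent of $K$, then

$$\Pr(\nu\le r)\le4^r\,\mathbb E[4^{-\nu}]\le4^r(1-3p/4)^{24r^2}\le(4e^{-3})^r<\tfrac1{25}.$$

So each agent of $K$ is outside $W^*$ with probability less than $\frac1{12}+\frac1{25}<\frac18$. Consider the nonnegative random variables

$$\Phi=\frac{|K|-|W^*|+2r|B|}{|K|},\qquad \Psi=1-\frac{h(W^*)}{h(K)}.$$

We have $\mathbb E[\Phi+\Psi]\le\frac18+\frac13+\frac14<\frac34$. Fix an outcome in which both are at most $\frac34$. Then

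$$|W^*|-2r|B|\ge|K|/4>22r^2,\qquad h(W^*)\ge h(K)/4\ge17rN. \tag{A.3}$$

*Step 3: Form the anchor.*

If $G[B]$ has at least $2r+1$ components, then $(B,W^*)$ is an anchor of type (b), and we are done.

Otherwise, join each component of $G[B]$ to $J_0$ through at most one further agent. This gives a connected set $J\supseteq B\cup J_0$ with $|J\setminus B|\le8r$. Put $W=W^*\setminus J$. By (A.3),

$$|W|-2r|J|>22r^2-8r-16r^2>0,\qquad h(W)\ge17rN-8rN\ge7rN.$$

So $(J,W)$ is an anchor of type (a). □

*Proof under condition [2].* Let $h=h(V)$, and let $h_a$ be the number of strangers of $a$. Since $N\ge200$ and $L<N(N-2)/8$, we have $h\ge0.37N^2$.

A pair of strangers $a,b$ has $c_{ab}\ge h_a+h_b-N$ common strangers. The sum of $h_a+h_b$ over all such pairs is $\sum_ah_a^2\ge4h^2/N$. So the mean of $c_{ab}$ satisfies

$$\bar c\ge\frac{4h}N-N=N-2-\frac{4L}N>N-1-\frac N{2R}.$$

Since $N\ge100r$, this gives $(N-\bar c)/(N-r)\le0.52/R$.

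Let $J$ be a uniformly random set of $r$ agents, and let $W$ be the set of their common strangers. This is an anchor of type (c). The pair $a,b$ lies in $W$ with probability

$$\binom{c_{ab}}r\Big/\binom Nr\ge\Big(1-\frac{N-c_{ab}}{N-r}\Big)_+^r.$$

The right side is convex in $c_{ab}$. By the inequalities of Jensen and Bernoulli,

$$\mathbb E[h(W)]\ge h\,(1-0.52/R)^{R+1}\ge0.37N^2\cdot0.48^2.$$

Some choice of $J$ therefore has

$$h(W)\ge0.08N^2\ge8rN. \tag{A.4}$$

□

### Proposition 1

*Proof.* Suppose that, for all structures on $G$, the matrix $\Sigma^{-1}$ lies in an algebraic set of codimension $c$ among the symmetric matrices. The rational map $(\Gamma,U,\eta)\mapsto\Sigma^{-1}$ attains its maximal rank on an open set of full measure. By the constant rank theorem, its fibers in that set have dimension at least

$$L+N+NR-\binom{N+1}2+c=NR+c-h(V).$$

Rotations of $\eta$ account for $\binom R2$ dimensions. It is therefore enough to show that

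$$h(V)<c+NR-\binom R2. \tag{A.5}$$

For [1], take $c=0$.

For [2], $h(V)=n_1n_2$. If $n_2<R$, then $n_1n_2\le Nn_2-\binom{n_2}2<NR-\binom R2$, and [1] applies. Otherwise, the off-diagonal block of $S$ is zero, so that block of $\Sigma^{-1}$ has rank at most $R$. This gives $c=(n_1-R)(n_2-R)$, and (A.5) reduces to $\binom R2<R^2$.

For [3], write $N=2n$, so that $h(V)=n^2-1$. The off-diagonal block of $S$ vanishes outside the row and column of the two agents on the joining link. So $\Sigma^{-1}$ has an $(n-1)\times(n-1)$ off-diagonal block of rank at most $R$, and $c=(n-1-R)^2$. Then (A.5) reduces to $N<(R+1)(R+4)/2$. □

### Proposition 2

*Proof.* Let $G^+$ be any graph that meets the two bounds in the statement. Strangers refer to $G^+$ in this proof. Let $\mathcal V$ be the space of symmetric matrices that vanish at pairs of strangers, and put $r=R+1$.

*Step 1: $\mathcal V\cap\mathcal T(Z)=\{0\}$ for generic $Z\in\mathbb R^{N\times r}$.*

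Suppose $x$ satisfies (5) for all pairs of strangers. By (A.4), there is an anchor of type (c) with $h(W)\ge0.08N^2$, so $|W|\ge0.4N$. Apply Steps 2 and 3 of the proof of Lemma 4 with every block a singleton. They give $x_a=-Cz_a$ for all $a\in W$, with $C$ skew-symmetric. We may thus assume that $x=0$ on $W$.

Let $W^+=\{i:x_i=0\}$. By (5), any agent outside $W^+$ has fewer than $r$ strangers in $W^+$. It therefore has more than $|W^+|-r\ge0.39N$ links into $W^+$. If such an agent exists, the degree bound gives $|W^+|\le0.51N$. Then $G^+$ has at least $0.49\cdot0.39N^2>N^2/8$ links, a contradiction. So $x=0$.

This is a maximal-rank condition with rational coefficients. It therefore holds whenever the entries of $Z$ are algebraically independent.

*Step 2: Separation.*

Now let $Z$ be the $N\times R$ matrix in (2). For almost every $\eta$, its entries are algebraically independent over $\mathbb Q(S)$. Take a rival with augmented graph $G^+$, so that $\tilde S\in\mathcal V$.

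Apply to (A.1) extensions of the derivations $\partial/\partial Z_{is}$ over $\mathbb Q(S)$. This gives $\mathcal V+\mathcal T(Z)\subseteq\mathcal V+\mathcal T(\tilde Z)$. By Step 1 and a dimension count, equality holds, $\tilde Z$ has rank $R$, and $\mathcal V\cap\mathcal T(\tilde Z)=\{0\}$. Steps 2 and 3 of the proof of Lemma 2 now apply with $\tilde{\mathcal V}=\mathcal V$ and give $\tilde S=S$. The last statement follows from Lemma 1. □

### Proposition 3

*Proof.* Under [1], the rescaled outcomes $\Omega^{1/2}y_t$ follow (1) with the symmetric network $\Omega^{1/2}\Gamma\Omega^{-1/2}$. This network has the same links and spectral radius as $\Gamma$, so Theorem 1 applies.

Under [2], $H=U^{-1/2}A$ is symmetric and $S=H^2$. The symmetric matrix $U^{1/4}HU^{1/4}=U^{-1/4}AU^{1/4}$ has the eigenvalues of $A$, which are therefore real, and positive by Assumption 1. So $H$ is the positive definite square root of $S$. Its diagonal determines $U$, and then $A=U^{1/2}H$. This replaces Lemma 1.

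Use the $L+N$ free entries of $H$ as parameters. The left side of (3) becomes $XH+HX$, where $X$ may now have a nonzero diagonal, and this map is injective in $X$. Equation (4) holds with $M_P=H_{PP}$ and $d_a=H_{aa}$. The example in Step 1 of the proof of Lemma 3 is again available, with $T$ the adjacency matrix of the tree. With these substitutions, the proofs of Lemmas 2–5 are unchanged. □
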